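# An Insertion Method to Compute Optimal Protection Levels from Censored Demand in Finitely Many Flights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single leg problem with independent integer demands, cheaper classes booking first, and i.i.d. flights whose demand distributions are unknown. Let Δ be a lower bound on the change in the fare ratios needed to make a nonoptimal set of protection levels optimal. Our first method observes only sales, and a budget of log(2/δ)/(2Δ²) + 2/Δ flights lets it return optimal protection levels with probability at least 1 − δ. Our second method also observes whether each demand exceeds the seats offered. Without knowing Δ, it settles on one optimal set of protection levels w.p.1, after an expected number of flights at most (1 + o(1))Δ⁻² log(1/Δ) as Δ → 0. Given Δ, neither bound involves the capacity or the number of fare classes. Even without censoring, the exponent behind the first bound is best possible, and the second bound cannot be improved by more than a factor of two asymptotically.

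## 1 Introduction

An airline that learns its protection levels from its own bookings sees only the demand that those levels admit. Proposition 1 of the source paper, developed in full by Kunnumkal and Topaloglu (2009), shows that this obstacle disappears in the limit. With independent integer demands and cheaper classes booking first, a stochastic approximation method converges to optimal protection levels w.p.1. The result does not say how many flights this takes, or how that number grows with the capacity and the number of fare classes. We answer these questions for the same model, using two different methods.

The first method keeps a list of seat counts for each protection level and updates the lists from the sales on each flight. After N flights, its output has exactly the distribution that a classical Monte Carlo procedure would produce from N uncensored flights. The output is optimal, under the true demand distributions, for fares that are distributed as uniform order statistics. All protection levels together therefore obey the error bound of one empirical distribution function.

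The second method combines the first with a test of optimality. Like the stochastic approximation method, it observes whether each demand exceeded the seats offered. The protection levels that it uses become constant and optimal after a number of flights with finite mean, even when the optimum is not unique. Our bound on this mean depends only on how far the fares are from making a wrong decision optimal.

Section 4 shows that these rates are already necessary with one seat, two fare classes and no censoring. Earlier work is discussed next to the results that it concerns.

## 2 An Insertion Method for the Single Leg Problem

A flight has $c\ge1$ seats, and $n\ge2$ fare classes book in the order $1,\dots,n$. We scale the fares so that $0<r_1\le\dots\le r_n=1$. The demands $D_1,\dots,D_n$ are independent and take nonnegative integer values. The demand vectors of successive flights are i.i.d.

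We choose protection levels from
$$\mathcal Y=\{y\in\mathbb Z^n: c\ge y_1\ge\dots\ge y_n=0\}.$$
Under $y$, the remaining capacities and the sales are
$$x_1=c,\qquad u_j=\min\{D_j,\,x_j-y_j\},\qquad x_{j+1}=x_j-u_j\ge y_j .$$

### 2.1 Dynamic Programming Formulation

We need to vary the fares, so let $\mathcal Q=\{q:0\le q_1\le\dots\le q_n=1\}$. For $q\in\mathcal Q$, the value functions satisfy $v_{n+1}=0$ and
$$v_j(x\,|\,q)=\mathbb E\Big\{\max_{u\in\{0,\dots,\min\{x,D_j\}\}}q_ju+v_{j+1}(x-u\,|\,q)\Big\}.$$
As in the source paper, $y\in\mathcal Y$ is *optimal for $q$* if each $y_j$ maximizes $-q_jx+v_{j+1}(x|q)$ over $x\in\{0,\dots,c\}$. The word *optimal* alone refers to $q=r$.

Let $m_j(x|q)=v_{j+1}(x|q)-v_{j+1}(x-1|q)$ for $1\le x\le c$, and $m_j(x|q)=\infty$ for $x\le0$. It is standard that $m_j$ is nonincreasing in $x$, and that protection levels optimal for $q$ maximize the expected revenue under $q$; see Brumelle and McGill (1993) and Talluri and van Ryzin (2004).

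For $2\le j\le n$ and integer $x\le c$, define
$$g_{j-1}(x|q)=\mathbb E\min\{q_j,\,m_j(x-D_j|q)\}.$$
We drop $q$ when it is clear. If $y_j$ is a maximizer, then it is optimal to sell $\min\{[x-y_j]^+,D_j\}$ seats. Taking differences in $x$ gives
$$\begin{aligned}m_{j-1}(x)=m_j(x)\ge q_j=g_{j-1}(x)&\quad\text{if }x\le y_j,\\ m_j(x)\le m_{j-1}(x)=g_{j-1}(x)\le q_j&\quad\text{if }y_j<x\le c.\end{aligned}\tag{1}$$
Hence $g_j=\min\{q_{j+1},m_j\}$. Since $q_j\le q_{j+1}$, we obtain
$$g_{n-1}(x)=\mathbb P\{D_n\ge x\},\qquad g_{j-1}(x)=\mathbb E\min\{q_j,\,g_j(x-D_j)\}\quad(2\le j<n).\tag{2}$$
Backward induction on (2) yields
$$\min_{l>j}(q_l-r_l)\le g_j(x|q)-g_j(x|r)\le\max_{l>j}(q_l-r_l).\tag{3}$$

A vector $y\in\mathcal Y$ is optimal for $q$ if and only if, for every $j<n$,
$$g_j(y_j|q)\ge q_j,\qquad\text{and}\qquad g_j(y_j+1|q)\le q_j\ \text{ whenever } y_j<c.\tag{4}$$
Indeed, these are the first order conditions when $g_j$ is replaced by $m_j$. The identity $g_j=\min\{q_{j+1},m_j\}$ shows that they imply (4), and that (4) implies $m_j(y_j)\ge q_j$. Once $y_{j+1}$ is known to be a maximizer, (1) and $y_j\ge y_{j+1}$ give $m_j(y_j+1)=g_j(y_j+1)$. Sufficiency follows by backward induction from $y_n=0$.

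We measure the error of $y$ by the change in the fares that makes it optimal,
$$\varepsilon(y)=\inf\{\|q-r\|_\infty: q\in\mathcal Q,\ y\text{ is optimal for }q\}.$$
The conditions (4) define a closed set of fares, so $\varepsilon(y)=0$ exactly when $y$ is optimal. The *gap* of an instance is the minimum of $\varepsilon(y)$ over nonoptimal $y$, or $\infty$ if every $y$ is optimal. Since $\mathcal Y$ is finite, **every instance has a positive gap**, including those with several optimal solutions.

The gap can be bounded by a more familiar quantity. By (1), $m_{j-1}=\max\{m_j,g_{j-1}\}$, so each marginal value is 1-Lipschitz in $q$ for the maximum norm. The gap is therefore at least half of the smallest nonzero value of $|m_j(x|r)-r_j|$.

### 2.2 Insertion Method

Given a number of flights $N$, let $B_j=\lceil N(1-r_j)\rceil$ and $b_j=B_j-B_{j+1}$. For each $j<n$, we keep a list of $b_j$ integers. Let $w_j$ be the largest entry of list $j$, with $w_j=0$ if the list is empty. The lists define the protection levels
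$$y_j=\max\{w_j,\dots,w_{n-1}\},\qquad y_n=0.\tag{5}$$

**Algorithm 1**

**Step 1.** Set every entry of every list to $c$.

**Step 2.** Operate one flight with the protection levels (5) and record the sales $u_1,\dots,u_n$. Set $s=0$. For $j=n-1,\dots,1$, first replace $s$ by $\min\{c,s+u_{j+1}\}$, and then, if $s<w_j$, exchange the value of $s$ with a largest entry of list $j$.

**Step 3.** If fewer than $N$ flights have been operated, go to Step 2. Otherwise, return the protection levels (5).

**Proposition 1.** *Let $y$ be the output of Algorithm 1. On an enlarged probability space, there are $N$ independent uniform random variables on $(0,1)$, with order statistics $W_{(1)}\le\dots\le W_{(N)}$ and $W_{(0)}=0$, such that w.p.1, $y$ is optimal for the fares*
$$q_j=1-W_{(B_j)},\qquad j=1,\dots,n.$$
*Consequently, for all $t>0$,*
$$\mathbb P\{\varepsilon(y)\ge t+1/N\}\le2e^{-2Nt^2},\tag{6}$$
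*and the expected revenue lost by using $y$ on a new flight is at most $4c/\sqrt N$. If the gap is at least $\Delta$, $0<\delta<1$ and*
$$N\ge\frac{\log(2/\delta)}{2\Delta^2}+\frac2\Delta,$$
*then $y$ is optimal with probability at least $1-\delta$.*

The method has no step sizes and does not need to know whether any demand was turned away. If no bound on the gap is available, we can run it successively with $N=1,2,4,\dots$. Multiplying the error probabilities by $N$ and summing shows that the last nonoptimal output is replaced after an expected $O(\Delta^{-2})$ flights, for any lower bound $\Delta\le1$ on the gap.

For continuous demands, van Ryzin and McGill (2000) prove convergence of an adaptive method, and Huh and Rusmevichientong (2014) obtain an average loss of order $1/\sqrt N$ under regularity conditions. Agarwal et al. (2024) cover discrete censored demands. Their general regret bound, specialized to supports of size $c+1$ and revenues at most $c$, gives an average loss with leading term $\tilde O(nc^{3/2}/\sqrt N)$. Hu and Ghuge (2026) reduce the factor $n$ in that framework to $\sqrt n$ for strongly monotone problems in which the probed variables are fully observed. For inventory problems, Xie et al. (2024) obtain horizon-free bounds from uncensored data. Han et al. (2026) treat censored data, up to logarithmic and burn-in terms, with stock levels that decrease over time as ours do.

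The regret bounds among these also control the revenue lost while learning. Proposition 1 concerns only the protection levels that are returned.

### 2.3 Analysis

A *path* is a copy of the random vector $(Z_1,\dots,Z_{n-1})$, where
$$S_j=\min\{c,D_{j+1}+\dots+D_n\},\qquad Z_j=S_j+U_j.$$
The $U_j$ are uniform on $(0,1)$, independent of each other and of the demands. We call $S_j$ the position and $Z_j$ the score, and we put $S_n=0$. For $z\in[0,c+1]^{n-1}$, let
$$A_j(z)=\{Z_l>z_l\text{ for }l=j,\dots,n-1\},\qquad q_j(z)=\mathbb P\{A_j(z)\}.$$
Here $A_n(z)$ is the sure event, so $q(z)\in\mathcal Q$. When $z$ is random, $q(z)$ denotes this deterministic function evaluated at $z$.

The first lemma is a version, with randomized ties, of the fill probability conditions of Brumelle and McGill (1993).

**Lemma 1.** *For $j<n$ and integer $x\le c$,*
$$g_j(x\,|\,q(z))=\mathbb P\{A_{j+1}(z),\,S_j\ge x\}.\tag{7}$$
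*If $y\in\mathcal Y$ satisfies $z_j-1\le y_j\le\max_{j\le l<n}z_l$ for all $j<n$, then $y$ is optimal for $q(z)$.*

*Proof.* For $j=n-1$, (7) follows from (2). Suppose that it holds for some $j\ge2$. One of the events $\{S_j\ge x\}=\{Z_j>x\}$ and $\{Z_j>z_j\}$ contains the other. Therefore
$$\min\{q_j(z),g_j(x)\}=\mathbb P\{A_j(z),S_j\ge x\}.$$
Since $D_j$ is independent of $(Z_j,\dots,Z_{n-1})$ and $S_{j-1}=\min\{c,S_j+D_j\}$, (2) gives (7) for $j-1$.

Next, choose $l\ge j$ with $z_l\ge y_j$. On $A_j(z)$ we have $S_j\ge S_l\ge y_j$. Together with $z_j\le y_j+1$, this gives
$$A_{j+1}(z)\cap\{S_j\ge y_j+1\}\subseteq A_j(z)\subseteq A_{j+1}(z)\cap\{S_j\ge y_j\}.$$
By (7), these inclusions imply (4). ∎

Now take $N$ independent paths $Z^1,\dots,Z^N$ and fixed closed intervals $I_j\subseteq[0,c+1]$. The *cutting rule* chooses $z_{n-1},\dots,z_1$ in this order. It takes $z_j$ to be the smallest point of $I_j$ for which at least $B_j$ paths lie outside $A_j(z)$, or the right endpoint of $I_j$ if there is no such point. Let $\hat q_j$ be the fraction of the paths that lie in $A_j(z)$.

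With $I_j=[0,c+1]$, this is essentially the Monte Carlo procedure of Robinson (1995), which needs uncensored demands. The next lemma is a form of the theorem of Tukey (1947) on statistically equivalent blocks. We prove it because we also need restricted intervals.

**Lemma 2.** *There are independent uniform random variables $W_1,\dots,W_N$, with empirical distribution function $G$, such that w.p.1,*
$$1-\hat q_j=G(1-q_j(z))\quad\text{for all }j.$$
*If $I_j=[0,c+1]$ for all $j$, then $1-q_j(z)=W_{(B_j)}$ for all $j$ w.p.1.*

*Proof.* Fix $j<n$. Deleting or adding paths that lie in $A_j(z)$, with the numbers $B_l$ held fixed, does not change $z_j,\dots,z_{n-1}$. For a set of labels $J$, let $z^J$ be the result of applying the rule to the paths in $J$ alone. Then $J$ is the set of paths outside $A_j(z)$ exactly when all paths in $J$ lie outside $A_j(z^J)$ and all others lie in $A_j(z^J)$.

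Let $\mathcal H_j$ be generated by the paths outside $A_j(z)$ and their labels. By the preceding description, $\mathcal H_j$ determines $z_j,\dots,z_{n-1}$. Conditional on $\mathcal H_j$, the other paths are independent, each with the law of a path conditioned on $A_j(z)$.

For $j=n-1,\dots,1$, define
$$W_p^j=\begin{cases}1-q_j(Z^p_j,z_{j+1},\dots,z_{n-1})&\text{if path }p\text{ lies in }A_{j+1}(z),\\ W_p^{j+1}&\text{otherwise,}\end{cases}$$
where we display only the arguments on which $q_j$ depends. The scores have continuous distributions, so the $W_p^{n-1}$ are independent and uniform.

Condition on $\mathcal H_j$. For the paths outside $A_j(z)$, the value $W_p^j$ is known and is at most $1-q_j(z)$. For the other paths, the probability integral transform shows that the $W_p^j$ are independent and uniform on $(1-q_j(z),1)$. If $j\ge2$, the vector $W^{j-1}$ has the same known entries. Its other entries are also independent and uniform on this interval, by the same transform applied to $Z_{j-1}$. Thus $W^{j-1}$ and $W^j$ have the same law, and $W=W^1$ has independent uniform entries.

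If path $p$ lies outside $A_j(z)$, then $W_p=W^j_p\le1-q_j(z)$. If it lies in $A_j(z)$ and $j\ge2$, then $W_p=W_p^l$ for some $l<j$ with the path in $A_{l+1}(z)$. In this case, $W_p>1-q_{l+1}(z)\ge1-q_j(z)$ w.p.1. For $j=1$, the strict inequality follows directly from the conditional uniformity. This proves the first claim.

With unrestricted intervals, exactly $B_j$ paths lie outside $A_j(z)$. If $b_j>0$, one of them has $Z_j^p=z_j$ and $W_p=1-q_j(z)$. If $b_j=0$, then $z_j=0$ and $q_j(z)=q_{j+1}(z)$. The second claim follows. ∎

For the function $G$ of Lemma 2, let
$$K=\sup_{t\in[0,1]}|G(t)-t|,\qquad R=\sup_{s,t\in[0,1]}|G(t)-G(s)-(t-s)|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality, with the constant of Massart (1990), states that
$$\mathbb P\{K\ge t\}\le2e^{-2Nt^2}.\tag{8}$$
Integrating gives $\mathbb E R\le2\,\mathbb EK\le\sqrt{2\pi/N}\le3/\sqrt N$. Changing one $W_p$ changes $R$ by at most $1/N$, so the bounded differences inequality of McDiarmid (1989) gives
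$$\mathbb P\{R>3/\sqrt N+t\}\le e^{-2Nt^2}.\tag{9}$$

It remains to show that Algorithm 1 carries out the cutting rule even though it sees only sales. Its exchange step resembles the row insertion of Schensted (1961).

*Proof of Proposition 1.* We proceed in four parts.

*Sales can be replaced by demands.* Fix a flight, and let $w$ and $y$ refer to its start. Compare the pass in Step 2 with the pass that adds $D_{j+1}$ in place of $u_{j+1}$. In both, $s$ never decreases, and $s\ge w_l$ after list $l$ is processed. Hence $s\ge y_j$ just before the quantity for class $j$ is added.

Let $j\ge2$ be the largest index with $u_j<D_j$. If there is none, the passes are identical. Otherwise, they agree until class $j$ is added. Since $u_j=x_j-y_j$, both then have $s\ge x_j$. Because $x_l=x_{l+1}+u_l\le c$, both reach each list $l<j$ with
$$s\ge x_{l+1}\ge y_l\ge w_l.$$
Neither pass makes another exchange, so they produce the same lists. From now on, we add the demands $D^k_j$ of flight $k$.

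*The entries can be viewed as particles.* Regard the initial entries as blanks with position $c$ and score $\infty$. Flight $k$ sends a new particle, labeled $k$ and with position 0, to list $n-1$.

When a particle with position $s$ reaches list $j$ during flight $k$, its position becomes $\min\{c,s+D^k_{j+1}\}$. Its score is this position plus a fresh uniform variable $U_j^k$. The particle joins the list, and the entry with the highest score, possibly the new one, moves on to list $j-1$. The pass ends after list 1 or when a blank leaves a list.

An entry of highest score has the highest position, and a departing blank corresponds to $s=c$, after which no exchange occurs. Therefore the positions in the lists evolve exactly as in Algorithm 1.

*The particles follow independent paths.* Call $\{(D^k_{j+1},U^k_j):k=1,\dots,N\}$ row $j$. The rows $l>j$ determine which particle reaches list $j$ on which flight. Each particle reaches the list at most once, and each flight brings at most one particle. Extend this matching to a bijection $\sigma_j$ from particles to flights by pairing the unmatched labels in increasing order. Assign entry $\sigma_j(p)$ of row $j$ to particle $p$.

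Row $j$ has i.i.d. entries and is independent of the rows $l>j$, which determine $\sigma_j$. The permuted row therefore has the same law and is still independent of those rows. By backward induction, the assigned variables define $N$ independent paths. A particle $p$ that reaches list $j$ has score $Z^p_j$ there.

A list always retains the $b_j$ lowest scores among its blanks and its arrivals. The particles that reach list $j$ are those that do not end in a list $l>j$. By backward induction, there are $N-B_{j+1}\ge b_j$ of them, and list $j$ ends with the $b_j$ of lowest score. This is the cutting rule with $I_j=[0,c+1]$, and the final lists have $w_j=\lfloor z_j\rfloor$. By (5) and Lemma 1, the output is optimal for $q=q(z)$. By Lemma 2, $q_j=1-W_{(B_j)}$.

*The bounds follow.* We have
$$q_j-r_j=\big[G(W_{(B_j)})-W_{(B_j)}\big]-\big[B_j/N-(1-r_j)\big],$$
and the second bracket lies in $[0,1/N)$. Hence $\varepsilon(y)\le K+1/N$, and (8) gives (6). A nonoptimal output has $\varepsilon(y)\ge\Delta$. Taking $t=\Delta-1/N$ and using $2Nt^2\ge2N\Delta^2-4\Delta$ proves the last claim.

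Finally, let $\bar u_j(y)$ be the expected sales to class $j$ under $y$, and let $y^*$ be optimal. Since $y$ is optimal for $q$, expected sales sum to at most $c$, and $q_n=r_n$, the revenue lost is at most
$$\sum_j(r_j-q_j)\big[\bar u_j(y^*)-\bar u_j(y)\big]\le c\Big[\max_j(r_j-q_j)+\max_j(q_j-r_j)\Big]\le c\,(R+1/N).$$
The mean of the right side is at most $4c/\sqrt N$. ∎

## 3 A Finitely Convergent Method for the Single Leg Problem

We now assume, as the source paper does, that the airline also observes the indicators $\mathbf 1(D_j>u_j)$. We want the protection levels in use to converge. Let $T$ be the smallest $k\ge0$ such that one and the same optimal vector is used on all flights after flight $k$, with $T=\infty$ if there is no such $k$.

### 3.1 Optimality Test

Suppose that a fixed $y\in\mathcal Y$ is used on $M$ flights. Build one path per flight, with $u_j+\mathbf 1(D_j>u_j)$ in place of $D_j$ and with uniform variables drawn by the airline. Apply the cutting rule with $N=M$ and $I_j=[y_j,y_j+1]$. Our test statistic is
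$$X=\max_j|\hat q_j-r_j|.$$

**Lemma 3.** *There are random variables $K$ and $R$ that satisfy (8) and (9) with $N=M$ such that $X\ge\varepsilon(y)-K$ w.p.1. If $y$ is optimal, then also $X\le R+1/M$ w.p.1.*

*Proof.* We first show that the true demands give the same $X$. Fix a flight and any $z\in\prod_jI_j$. Let $j\ge2$ be the largest index with $u_j<D_j$; if there is none, the two paths are identical. The two paths agree in the coordinates $l\ge j$. If they lie outside $A_j(z)$, then both lie outside $A_l(z)$ for all $l<j$. Otherwise $S_j\ge y_j$, and both paths satisfy
$$S_l\ge\min\{c,x_{l+1}+1\}\ge\min\{c,y_l+1\}\qquad\text{for all }l<j.$$
For each such $l$, either both scores exceed $y_l+1\ge z_l$, or both positions equal $c$ and the scores coincide. The two paths thus belong to the same sets $A_l(z)$, and we may use the true demands.

Let $z$ be the result of the cutting rule. Put $d_j=q_j(z)-r_j$ and $e_j=\hat q_j-q_j(z)$. Lemma 2 gives $|e_j|\le K$ and $|e_j-e_l|\le R$. By Lemma 1, $y$ is optimal for $q(z)$, so $\varepsilon(y)\le\max_j|d_j|\le X+K$.

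Now let $y$ be optimal. We show by backward induction that
$$\min_{l\ge j}(-e_l)-1/M\le d_j\le\max_{l\ge j}(-e_l).\tag{10}$$
This holds for $j=n$ because $d_n=e_n=0$.

For the upper bound, if $\hat q_j\le r_j$, then $d_j\le-e_j$. Otherwise, fewer than $B_j$ paths lie outside $A_j(z)$, so $z_j=y_j+1$. Also $y_j<c$, since $z_j=c+1$ would give $\hat q_j=0$. By (7), (3) and (4),
$$q_j(z)=g_j(y_j+1\,|\,q(z))\le r_j+\max_{l>j}d_l,$$
and the induction hypothesis applies.

For the lower bound, if $\hat q_j>r_j-1/M$, then $d_j>-e_j-1/M$. Otherwise, more than $B_j$ paths lie outside $A_j(z)$. The scores are distinct w.p.1, so this forces $z_j=y_j$. Then
$$q_j(z)=g_j(y_j\,|\,q(z))\ge r_j+\min_{l>j}d_l,$$
and the induction hypothesis applies again. Adding $e_j$ to (10) gives $-R-1/M\le\hat q_j-r_j\le R$. ∎

### 3.2 Monitoring Method

We keep the output of Algorithm 1 until the test rejects it, in the manner of the tests of power one described by Robbins (1970). Let
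$$N(k)=\left\lceil\frac{k+1}{\sqrt{\log(k+3)}}\right\rceil,\qquad M_i=\lceil e^{\sqrt i}\,\rceil,\qquad \tau_i=\frac{4+\sqrt{\tfrac12\log(16i^2M_i)}}{\sqrt{M_i}}.$$

**Algorithm 2**

**Step 1.** Letting $k$ be the number of flights operated so far, run Algorithm 1 on the next $N(k)$ flights. Let $y$ be its output.

**Step 2.** Use $y$ on the following flights. For $i=1,2,\dots$, once $M_i$ flights have been operated in this step, compute $X$ from them. If $X>\tau_i$, go to Step 1.

Writing $\Lambda=\Delta^{-2}\log(1/\Delta)$, we have the following result.

**Proposition 2.** *For every $\eta>0$, there is $\Delta_\eta\in(0,1)$, depending only on $\eta$, with the following property. If $0<\Delta\le\Delta_\eta$ and the gap is at least $\Delta$, then Algorithm 2 satisfies*
$$\mathbb E\{[T-\Lambda]^+\}\le\eta\Lambda,\qquad\text{and hence}\qquad \mathbb E\,T\le(1+\eta)\,\frac{\log(1/\Delta)}{\Delta^2}.$$
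*In particular, $\mathbb E\,T<\infty$ on every instance.*

Since $T<\infty$ w.p.1, Algorithm 2 has the convergence property that the source paper proves for stochastic approximation, under the same assumptions. In addition, the expected revenue lost over the infinite sequence of flights is at most $c\,\mathbb E\,T$. We make no claim about regret bounds that are uniform in the gap.

Besbes and Muharremoglu (2013) obtain bounded regret for the discrete newsvendor when a lost sales indicator is observed. That setting involves a single quantile, whereas the protection levels here depend on one another and their number is arbitrary.

### 3.3 Analysis

*Proof of Proposition 2.* Fix $\eta\in(0,1)$ and let $L=\log(1/\Delta)$. All asymptotic statements refer to $\Delta\to0$ and are uniform over the instances with gap at least $\Delta$.

A *cycle* is one execution of Steps 1 and 2. Let $H\le\infty$ be the number of flights in its Step 2. Put $\bar H=H$ if $H<\infty$ and $\bar H=0$ otherwise. We first bound $H$ conditional on the history at the start of Step 2.

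*Optimal outputs.* By Lemma 3 and (9), test $i$ rejects an optimal $y$ with probability at most $1/(16i^2M_i)$. Therefore
$$\mathbb P\{H<\infty\}\le\mathbb E\bar H\le\sum_{i\ge1}\frac1{16i^2}<\frac18.\tag{11}$$

*Nonoptimal outputs.* As $i\to\infty$, we have $\tau_i^2\sim(\log M_i)/(2M_i)$ and $M_{i+1}/M_i\to1$. The function $(\log M)/(2M)$ is eventually decreasing, and at $M=(1+\eta)\Lambda$ it is asymptotic to $\Delta^2/(1+\eta)$. So there is $\gamma\in(0,1)$, depending only on $\eta$, such that for small $\Delta$,
$$\tau_i\le(1-\gamma)\Delta\qquad\text{whenever }M_i\ge(1+\eta)\Lambda.$$
For these $i$, Lemma 3 and (8) give
$$\mathbb P\{H>M_i\}\le\mathbb P\{K\ge\gamma\Delta\}\le2e^{-2\gamma^2\Delta^2M_i}.$$

Let $h=(1+2\eta)\Lambda$. For small $\Delta$ and every $t\ge h$, some $M_i$ lies between $\max\{t/2,(1+\eta)\Lambda\}$ and $t$. Hence $\mathbb P\{H>t\}\le2e^{-\gamma^2\Delta^2t}$. In particular, a nonoptimal output is rejected w.p.1. Integrating this bound and using (11), we find that for either kind of output,
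$$\mathbb E\{[\bar H-h]^+\}=O(\Delta^{\gamma^2-2}).\tag{12}$$

*Early cycles.* Call a cycle early if it starts with $k<k^*=\Delta^{-2}L^{3/4}$, and late otherwise. An early cycle multiplies $k+1$ by at least $1+1/\sqrt{\log(k^*+3)}$, so there are at most $O(L^{3/2})$ of them.

Let $\kappa$ be the number of flights in the early cycles, excluding a Step 2 that never ends. Considering the last early cycle and using $N(k)\le k+1$, we have
$$\kappa\le2k^*+1+h+\sum_{\text{early cycles}}[\bar H-h]^+.$$
By (12),
$$\mathbb E\{[\kappa-h]^+\}\le2k^*+1+O(L^{3/2}\Delta^{\gamma^2-2})=o(\Lambda).\tag{13}$$

*Late cycles.* We have $N(k)\Delta^2\to\infty$ uniformly over $k\ge k^*$. By (6), conditional on the past, a late cycle produces a nonoptimal output with probability at most some $p=o(1)$. By (11), the cycle ends with probability at most $p+1/8\le1/4$. By (11) and (12), its conditional mean of $\bar H$ is at most some $\beta=p\,O(\Lambda)+1/8=o(\Lambda)$.

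The $\nu$th late cycle therefore occurs with probability at most $4^{1-\nu}$. It follows that w.p.1 some Step 2 never ends, and the vector used in it is optimal.

Let $k_\nu$ be the number of flights before the $\nu$th late cycle, and let
$$a_\nu=\mathbb E\{(k_\nu+1)\,\mathbf 1(\text{the }\nu\text{th late cycle occurs})\}.$$
By (13), $a_1=O(\Lambda)$. If the cycle ends, then $k_{\nu+1}+1\le2(k_\nu+1)+\bar H$. Thus
$$a_{\nu+1}\le a_\nu/2+4^{1-\nu}\beta,$$
and $\sum_\nu a_\nu=O(\Lambda)$. The expected number of flights in the late cycles, excluding the Step 2 that never ends, is at most
$$\sum_{\nu\ge1}\left[\frac{a_\nu}{\sqrt{\log k^*}}+4^{1-\nu}(1+\beta)\right]=o(\Lambda).$$

Since $T$ is at most $\kappa$ plus this number of flights, (13) gives $\mathbb E\{[T-\Lambda]^+\}\le2\eta\Lambda+o(\Lambda)$. Replacing $\eta$ by $\eta/3$ proves the bound. The last claim holds because every instance has a positive gap. ∎

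## 4 Lower Bounds for the Single Leg Problem

Consider the instances with $c=1$, $n=2$, $r=(1/2,1)$, $D_1=1$, and $D_2$ a Bernoulli random variable with mean $1/2+\theta$, where $|\theta|<1/2$. The optimal protection level is 1 if $\theta>0$ and 0 if $\theta<0$, and the gap is then $|\theta|$. Both levels are optimal if $\theta=0$. A method may randomize, but it is not told $\theta$. The proof of part (b) below uses the change of measure argument of Lai and Robbins (1985).

**Proposition 3.**

*(a) Let $N$ be even and $0<\Delta<1/2$. Any method that returns a protection level after $N$ flights, even with uncensored demands, errs with probability at least $(1-4\Delta^2)^{N/2}/(2N+2)$ for one of $\theta=\pm\Delta$.*

*(b) If a method, even with uncensored demands, has $\mathbb E_0T<\infty$, then for every $\eta\in(0,1)$,*
$$\liminf_{\Delta\to0}\ \max_{\theta=\pm\Delta}\mathbb P_\theta\{T\ge(1-\eta)\Lambda\}\ge\tfrac12 .$$

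*(c) No method that observes only sales has $T<\infty$ w.p.1 for both $\theta=1/4$ and $\theta=-1/4$.*

*Proof.* (a) A demand sequence with exactly $N/2$ ones has probability $(1/4-\Delta^2)^{N/2}$ under both instances, and any answer is wrong for one of them. There are at least $2^N/(N+1)$ such sequences. The two error probabilities therefore sum to at least $(1-4\Delta^2)^{N/2}/(N+1)$.

(b) Let $y^k$ be the protection level on flight $k$. Under $\theta=0$, it is eventually constant. Suppose that its limit is 0 with probability at least $1/2$. The other case is the same with $-\Delta$ in place of $\Delta$. Let
$$L=\log(1/\Delta),\qquad k_0=\lceil\Delta^{-2}/L\rceil,\qquad k_1=\lceil(1-\eta)\Lambda\rceil,$$
and let $F=\{y^{k_0}=0,\ y^{k_1}=1\}$. For small $\Delta$, we have $k_0<k_1$ and $F$ implies $T\ge k_0$. Markov's inequality gives $\mathbb P_0\{F\}=O(\Delta^2L)$.

Under $\theta=\Delta$, the log likelihood ratio of the first $k_1$ flights against $\theta=0$ has mean $(2-2\eta+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, it exceeds $(2-\eta)L$ with probability $o(1)$. Hence
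$$\mathbb P_\Delta\{F\}\le\Delta^{\eta-2}\,\mathbb P_0\{F\}+o(1)=o(1).$$
The relative entropy of the first $k_0$ flights is $O(1/L)$, so Pinsker's inequality gives $\mathbb P_\Delta\{y^{k_0}=0\}\ge1/2-o(1)$. It follows that $\mathbb P_\Delta\{y^{k_1}=0\}\ge1/2-o(1)$. On this event, $T\ge k_1$.

(c) Suppose that $T<\infty$ w.p.1 for $\theta=-1/4$. Then for some $k$, with positive probability, level 0 is used on all flights after flight $k$. A flight with level 0 has sales $(1,0)$ regardless of $D_2$. The event therefore depends only on the first $k$ demand vectors and the method's own randomization. It also has positive probability under $\theta=1/4$, where it implies $T=\infty$. ∎

Since $-\frac12\log(1-4\Delta^2)=2\Delta^2+O(\Delta^4)$, part (a) shows that no method satisfies (6) with a constant larger than 2 in the exponent.

Proposition 2 and Markov's inequality show that Algorithm 2 has $T\le(1+\eta)\Lambda$ with probability tending to one. By part (b), no method with finite $\mathbb E\,T$ on every instance can replace $1+\eta$ by $1-\eta$. The worst case mean of any such method is at least $(1/2-o(1))\Lambda$. This lower bound relies on requiring convergence to a single vector when there are ties, as the source paper does.

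Finally, part (c) shows that the indicators in Proposition 2 cannot be dropped, although Proposition 1 does not need them.

## References

Agarwal, A., R. Ghuge, V. Nagarajan and Z. Zhuo (2024). Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

Besbes, O. and A. Muharremoglu (2013). On implications of demand censoring in the newsvendor problem. *Management Science* 59.

Brumelle, S. L. and J. I. McGill (1993). Airline seat allocation with multiple nested fare classes. *Operations Research* 41.

Han, Y., X. Fan, J. Zhang and Z. Zhou (2026). Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Hu, T. and R. Ghuge (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Huh, W. T. and P. Rusmevichientong (2014). Online sequential optimization with biased gradients: Theory and applications to censored demand. *INFORMS Journal on Computing* 26.

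Kunnumkal, S. and H. Topaloglu (2009). A stochastic approximation method for the single-leg revenue management problem with discrete demand distributions. *Mathematical Methods of Operations Research* 70.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.

Robinson, L. W. (1995). Optimal and approximate control policies for airline booking with sequential nonmonotonic fare classes. *Operations Research* 43.

Schensted, C. (1961). Longest increasing and decreasing subsequences. *Canadian Journal of Mathematics* 13.

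Talluri, K. T. and G. J. van Ryzin (2004). *The Theory and Practice of Revenue Management*. Kluwer.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case. *Annals of Mathematical Statistics* 18.

van Ryzin, G. and J. McGill (2000). Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels. *Management Science* 46.

Xie, Y., W. Ma and L. Xin (2024). VC theory for inventory policies. arXiv:2404.11509.
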